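\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[comma,round]{natbib}

\newcommand{\de}{\mathrm{d}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Loss}{\mathcal L}
\def\P{\mathbb P}
\def\E{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Learning what was thinned away: identifiability for finite-range pairwise interaction point processes}
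\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A thinned Poisson, Cox or determinantal process does not reveal how many of its points were removed. We show that the opposite holds for the standard pairwise interaction models. Let a stationary non-Poisson process, with a finite-range interaction function taking values in $(0,1]$, be independently thinned, displaced by bounded centred errors and superposed with Poisson clutter. We prove that the law of the result determines the retention probability, the error distribution, the clutter intensity, the activity and the interaction function. No parametric form is needed, and there is no restriction on the activity. In dimension at least two, spherical hard cores are also covered if the errors are absent or isotropic Gaussian. For interaction functions in $(0,1]$ and thinning alone, an unknown retention function can even be separated from an unknown activity function. The main tool is a family of innovations which are exactly unbiased for any stationary, locally stable, finite-range Gibbs process observed with bounded errors. For ergodic models of the first kind, these innovations give a consistent estimator of the retention probability from one realisation, using only an upper bound on the combined range of interaction and error. The estimator is asymptotically normal at the parametric rate, without mixing conditions, when this bound is tight enough; without displacement, a bound below twice the true range suffices.

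\medskip\noindent\textit{Keywords:} Blind deconvolution, Cross-validation, Gibbs process, Hard-core process, Imperfect detection, Innovation, Papangelou conditional intensity, Thinning
\end{abstract}

\section{Introduction}

A recorded point pattern is seldom the pattern that was there. Events go undetected, locations are measured with error and spurious points are added \citep{LR00,Guttorp23}. Points are also removed on purpose. In the statistical learning framework of \citet{CMB21}, a training set is an independent thinning of the data, and a model is judged by how well it predicts the removed points from the retained ones. Both situations lead to the same question: what does a thinned pattern, by itself, tell us about the process it came from?

\citet[Theorem 1]{CMB21} describe a thinning with retention probability $q$ in two ways. First, its Papangelou conditional intensity is $q$ times a conditional expectation of the original one. This expectation is the main obstacle to fitting Gibbs models in their framework. In their Section 4.3.2 the conditional intensity of the model is used in its place, and in later work it appears as an intractable weight which has to be approximated \citep{CMB24,JC24}. An example of \citet{BLM96} shows that thinning can destroy the Markov property.

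Second, the $n$th-order product density is multiplied by $q^n$, so all correlation functions are unchanged. This suggests that $q$ cannot be learned from the thinned pattern. For Poisson, Cox and determinantal processes it indeed cannot, because these families are closed under thinning. The same obstruction is familiar in ecology, where absolute abundance is regarded as out of reach of presence-only data unless fragile parametric assumptions are made \citep{HF13}. Work on degraded patterns therefore brings in outside information. \citet{LR00} observe the true pattern along with the degraded one, and \citet{BarHen13} take the noise distribution as known. \citet{Collins26} obtain identifiability for Poisson processes under thinning and Gaussian displacement, provided that the detection function and the intensity can already be recovered from their product.

We show that pairwise interaction makes outside information unnecessary. Our main result, Theorem \ref{thm:ident}, concerns stationary non-Poisson processes with finite-range pair interaction, observed after thinning, displacement and the addition of Poisson clutter. It states that the observed law determines every component of the model and of the degradation. It covers repulsive interactions without a hard core under arbitrary bounded centred errors. In dimension $d\geq2$ it also covers interactions with a spherical hard core, under isotropic Gaussian errors or none. Within these classes, identifiability thus fails exactly for the Poisson process, much as it fails for Gaussian regressors in errors-in-variables regression \citep{Reiersol50}. To our knowledge, it was not known that even $q$ alone is identifiable when the interaction is unknown.

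For repulsive interactions without a hard core we obtain three further results. A proper thinning of such a stationary process is never Markov with finite range, at any activity. Under thinning alone, a spatially varying retention probability can be separated from a spatially varying activity. Finally, for ergodic processes and a suitably chosen radius, $q$ can be estimated from one realisation at the parametric rate, with the interaction and the noise left unspecified.

The starting point is a test function which gives each observed neighbour of a location the weight $1-1/q$. Such weights are a classical way of undoing binomial sampling \citep{GT56}. We combine them with the fact that the conditional intensity is constant at isolated locations, which underlies the $J$-function of \citet{LB96} and the activity estimator of \citet{CM13}. The resulting innovations are unbiased at the true $q$. The main work is to show that they are biased at every larger value, which we do by a unique continuation argument. The error law is then recovered from the zeros of its Laplace transform; for a different form of blind deconvolution based on dependence, see \citet{GLL22}.

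Section \ref{s:prelim} introduces the models. Section \ref{s:innov} defines the innovations and states their two basic properties. Section \ref{s:learning} contains the results on identifiability and estimation, Section \ref{s:appl} specialises them to common models, and Section \ref{s:disc} discusses their limits. The theorems are proved in Appendix \ref{s:proofs}.

\section{Point process preliminaries}\label{s:prelim}

\subsection{Gibbs and pairwise interaction processes}

We work with simple point processes in $\R^d$. We write $b(u,r)$ for a closed ball, $|A|$ for volume and $\#$ for cardinality, and we set $0^0=1$. A point process $X$ has Papangelou conditional intensity $\lambda$ if it satisfies the Georgii--Nguyen--Zessin (GNZ) formula
\[
\E\sum_{x\in X}F(x,X\setminus\{x\})=\int\E[F(u,X)\lambda(u;X)]\,\de u,\qquad F\geq0 .
\]
By a \emph{finite-range Gibbs process} we mean a stationary $X$ for which $\lambda$ is translation invariant, is bounded by a constant $\lambda^*$, and depends on $\x$ only through $\x\cap(u+H)$. Here $H=-H$ is compact, and $r$ will denote a radius with $H\subseteq b(0,r)$. The \emph{activity} is $\beta=\lambda(u;\emptyset)>0$. We never assume that $\lambda$ determines the law of $X$, so phase coexistence is allowed.

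A \emph{pairwise interaction process} is a finite-range Gibbs process with
\begin{equation}\label{e:pair}
\lambda(u;\x)=\beta\prod_{x\in\x}\eta(u-x),
\end{equation}
where $\eta\geq0$ is even, bounded and measurable. We put $f=\eta-1$ and take $H$ to be the essential support of $f$. Functions which agree almost everywhere are identified, and we choose $\eta=1$ off $H$. The Poisson case is $f=0$.

\begin{definition}
The interaction is \emph{soft} if $0<\eta\leq1$ and $f\neq0$. It has a \emph{hard core} if, for some $\sigma>0$, we have $\eta=0$ on $b(0,\sigma)$ and $\eta>0$ elsewhere.
\end{definition}

With a hard core, $\eta$ may exceed one. We then call a configuration \emph{admissible} if all its interpoint distances exceed $\sigma$. Only admissible configurations occur, and \eqref{e:pair} is bounded on them. For the existence of all these processes, see \citet{Ruelle69}.

\subsection{Thinning, displacement and clutter}

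\begin{definition}
Let $q\in(0,1]$, let $\nu\geq0$ and let $\kappa$ be a probability measure on $\R^d$. The \emph{$(q,\kappa,\nu)$-degradation} $Y$ of $X$ is obtained by retaining each point with probability $q$, moving each retained point by an error with law $\kappa$, and adding a Poisson process of intensity $\nu$. All these operations are independent.
\end{definition}

This is the model of \citet{LR00} on the whole of $\R^d$. A cross-validation training set is the special case $(q,\kappa,\nu)=(1-p,\delta_0,0)$. We say that the errors are \emph{bounded} if $\kappa$ has compact support, and we then write $\Delta=\supp\kappa-\supp\kappa$.

Applying the GNZ formula to the independently marked version of $X$, and to the clutter, gives
\begin{equation}\label{e:campbell}
\E\sum_{y\in Y}F(y,Y\setminus\{y\})=\int\E[F(u,Y)L(u)]\,\de u,
\qquad
L(u)=\nu+q\int\lambda(u-a;X)\,\kappa(\de a).
\end{equation}
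Thus $Y$ has conditional intensity $\E[L(u)\mid Y]$, as in \citet[Theorem 1]{CMB21}. Its $n$th-order product density is at most $(\nu+\lambda^*)^n$. In particular, $Y$ is simple, its counts in bounded sets have all exponential moments, and its product densities determine its law. If $X$ is ergodic then so is $Y$ \citep[Chapter 12]{DVJ2}.

\section{Innovations for degraded processes}\label{s:innov}

\subsection{Exactly unbiased innovations}

For a test function $h$ and a constant $c$, consider the innovation \citep{Baddeley05,CMB21}
\[
\I_c^h(W;Y)=\sum_{y\in Y\cap W}h(y;Y\setminus\{y\})-c\int_Wh(u;Y)\,\de u,
\]
where $W$ is bounded. Given $R>0$ and $s\in\R$, we use test functions of the form
\begin{equation}\label{e:test}
h(u;\y)=s^{\#(\y\cap b(u,R))}\,g(u,\y\setminus b(u,R)),
\end{equation}
with $g$ bounded and measurable.

\begin{definition}
The pair $(R,s)$ is \emph{flat} for $Y$ if there is a constant $c$ such that $\E\,\I_c^h(W;Y)=0$ for all bounded $W$ and all $h$ of the form \eqref{e:test}.
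\end{definition}

Flatness is a property of the law of $Y$ alone. Our first result holds for interactions of any order.

\begin{thm}\label{thm:flat}
Let $Y$ be the $(q,\kappa,\nu)$-degradation of a finite-range Gibbs process, with bounded errors, and put
\[
s_0=1-1/q,\qquad c_0=\nu+q\beta .
\]
If $H+\Delta\subseteq b(0,R)$, then $(R,s_0)$ is flat, with constant $c_0$.
\end{thm}

\begin{remark}
Let $X^V$ be a $p$-thinning of $X$ and let $X^T=X\setminus X^V$. Then $s_0=-p/(1-p)$, and Theorem \ref{thm:flat} combines with the prediction formula of \citet[Theorem 1]{CMB21} to give
\[
\E\sum_{x\in X^V\cap W}h(x;X^T)=p\beta\,\E\int_Wh(u;X^T)\,\de u .
\]
For these test functions, the bivariate innovation is therefore unbiased without any intractable weight.
\end{remark}

\subsection{Rigidity}

For a Poisson process every pair $(R,s)$ is flat. The next result shows that any soft interaction, however weak, changes this completely.

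\begin{thm}\label{thm:rigid}
Let $Y$ be the $(q,\kappa,\nu)$-degradation of a soft pairwise interaction process, with bounded errors. Then no pair $(R,s)$ with $s>s_0$ is flat. Consequently,
\[
1-1/q=\max\{s:(R,s)\text{ is flat for some }R\}.
\]
\end{thm}

If $Y$ had a conditional intensity of finite range $R$, then $(R,0)$ would be flat. Since $s_0<0$ when $q<1$, we obtain the following.

\begin{cor}\label{cor:markov}
In the setting of Theorem \ref{thm:rigid}, if $q<1$ then $Y$ has no conditional intensity of finite range, whatever the order of the interactions allowed.
\end{cor}

In particular, no finite-range family contains the conditional intensity of the training set of a soft pairwise interaction process.

\section{Identifiability and learning}\label{s:learning}

\subsection{Stationary models}

We now state the main result. Since a common shift of all points leaves a stationary law unchanged, the errors have to be centred.

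\begin{thm}\label{thm:ident}
Let $X$ and $X'$ be pairwise interaction processes with parameters $(\beta,\eta)$ and $(\beta',\eta')$. Let $Y$ and $Y'$ be their degradations with parameters $(q,\kappa,\nu)$ and $(q',\kappa',\nu')$. Assume one of the following.
\begin{enumerate}[(i)]
\item Both interactions are soft, and $\kappa,\kappa'$ have compact support and mean zero.
\item We have $d\geq2$, each interaction is soft or has a hard core, and $\kappa,\kappa'$ are centred isotropic Gaussian laws, possibly with variance zero.
\end{enumerate}
If $Y$ and $Y'$ have the same law, then
\[
(\beta,\eta,q,\kappa,\nu)=(\beta',\eta',q',\kappa',\nu').
\]
\end{thm}

No common bound on the ranges is assumed. If $X$ is ergodic, one realisation of $Y$ on $\R^d$ almost surely determines the law of $Y$, and hence all five components. It then also determines the intensity $(\rho_Y-\nu)/q$ of the unobserved process, where $\rho_Y$ is the intensity of $Y$. For a Poisson process, in contrast, only $\nu+q\beta$ is determined.

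\subsection{Inhomogeneous models}

In applications, both the density of events and the chance of detecting them vary in space. For a Poisson process only their product is visible. In this subsection alone we drop stationarity and let $\beta$ and $q$ be measurable functions.

\begin{thm}\label{thm:inhom}
Let $X$ have conditional intensity $\beta(u)\prod_{x\in\x}\eta(u-x)$, where $\beta$ is positive and bounded and $\eta$ is soft with finite range. Let $Y$ be an independent thinning of $X$ whose retention function $q$ is locally bounded away from zero. Within this class, the law of $Y$ determines $\beta$, $\eta$ and $q$ almost everywhere.
\end{thm}

\subsection{Estimating the retention probability}

We return to stationary models with bounded errors, and we observe $Y$ in $W_n=[-n,n]^d$. Put
\[
R_1=\max\{\|v\|:v\in H+\Delta\},\qquad R_2=\max\{\|v\|:v\in H+H+\Delta\}.
\]
When $f\neq0$, the set $H$ is symmetric and has positive volume, so $R_1<R_2$. Without displacement, $R_1$ is the interaction range and $R_2=2R_1$.

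Fix $R$. Let $U_1=\emptyset,U_2,\ldots$ list all finite unions of rational boxes, with repetitions allowed, in such a way that $U_j\subseteq b(0,j)$. Define
\[
h_{s,j}(u;\y)=s^{\#(\y\cap b(u,R))}\,\1\{\y\cap(u+U_j)\subseteq b(u,R)\}.
\]
With $W_n^-=[-n+\sqrt n,\,n-\sqrt n]^d$, let $N_n(s),D_n(s)\in\ell^2$ have coordinates
\[
N_{n,j}(s)=\frac{2^{-j}}{|W_n^-|}\sum_{y\in Y\cap W_n^-}h_{s,j}(y;Y\setminus\{y\}),
\qquad
D_{n,j}(s)=\frac{2^{-j}}{|W_n^-|}\int_{W_n^-}h_{s,j}(u;Y)\,\de u
\]
for $j\leq\sqrt n$, and zero otherwise. These are computable from $Y\cap W_n$ once $\sqrt n\geq R$. Our loss function is the norm of the vector of innovations,
\[
\Loss_n(s)=\min_{c\in\R}\|N_n(s)-cD_n(s)\|_{\ell^2}.
\]
Following Theorem \ref{thm:rigid}, we look for the largest approximate zero:
\[
\widetilde s_n=\sup\{s\leq0:\Loss_n(s)\leq|W_n|^{-1/4}\}.
\]
We then let $\widehat s_n$ minimise $\Loss_n$ over $|s-\widetilde s_n|\leq|W_n|^{-1/8}$, and we set $\widehat q_n=1/(1-\widehat s_n)$. If either step is undefined, we set $\widehat q_n=1$.

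\begin{thm}\label{thm:est}
Let $X$ be an ergodic pairwise interaction process. Assume one of the following.
\begin{enumerate}[(i)]
\item The interaction is soft, the errors are bounded and $R\geq R_1$.
\item We have $\eta(x)=\1\{\|x\|>\sigma\}$, $\kappa=\delta_0$ and $R=\sigma$.
\end{enumerate}
Then $\widehat q_n\to q$ in probability. If in addition $R<R_2$, which is automatic in case (ii), then $|W_n|^{1/2}(\widehat q_n-q)$ converges in law to a centred normal distribution.
\end{thm}

Apart from the choice of $R$, the estimator uses no knowledge of $\beta$, $\eta$, $\kappa$ or $\nu$. The theorem holds in every ergodic phase.

\section{Applications}\label{s:appl}

\subsection{Strauss processes}

A Strauss process with interaction parameter in $(0,1)$ is soft, and so is any multi-scale version with levels in $(0,1]$. Let the interaction radius be $r$, and let $\supp\kappa$ have diameter $\delta$. Then $\widehat q_n$ is consistent for $R\geq r+\delta$, and it is asymptotically normal for $r+\delta\leq R<2r+\delta$. Without clutter, the true intensity is consistently estimated by
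\[
\frac{\#(Y\cap W_n)}{\widehat q_n\,|W_n|}.
\]
A single incomplete survey of such a population thus yields its absolute abundance.

\subsection{Hard-core processes}

Theorem \ref{thm:ident}(ii) covers the hard-core model fitted by \citet{CMB21}, the Strauss hard-core model, and hard-core models with an attractive well. For the first of these, Theorem \ref{thm:est}(ii) gives an asymptotically normal estimator when the hard-core distance is known and there is no displacement. This remains true when clutter of unknown intensity makes the observed pattern violate the hard core.

\section{Discussion}\label{s:disc}

Thinning takes a soft or hard-core pairwise interaction process out of its model class. This is an obstacle for cross-validation, but it is also what allows the thinned pattern to reveal how much was removed.

The results have limits. They rely on the assumption that the hidden process has finite-range pair interaction, since $Y$ is always a trivial degradation of itself. The convergence in Theorem \ref{thm:est} is pointwise in the model and cannot be uniform near the Poisson process. When $q<1/2$ we have $|s_0|>1$, so the test functions grow exponentially with the number of neighbours, and we expect large windows to be needed. We make no claim about efficiency or finite-sample accuracy, and we give no rates for $\eta$ or $\kappa$.

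Three cases of identifiability remain open: interactions of higher order, hard cores with $d=1$, and hard cores combined with general bounded errors. In the last case only $q$ is in question, by Lemma \ref{l:rest} below.

\begin{thebibliography}{99}\small

\bibitem[Baddeley et al.(2005)]{Baddeley05}
Baddeley, A., Turner, R., M{\o}ller, J. and Hazelton, M. (2005). Residual analysis for spatial point processes. \emph{J. R. Stat. Soc. B} 67, 617--666.

\bibitem[Baddeley et al.(1996)]{BLM96}
Baddeley, A., van Lieshout, M.N.M. and M{\o}ller, J. (1996). Markov properties of cluster processes. \emph{Adv. Appl. Probab.} 28, 346--355.

\bibitem[Bar-Hen et al.(2013)]{BarHen13}
Bar-Hen, A., Chad{\oe}uf, J., Dessard, H. and Monestiez, P. (2013). Estimating second order characteristics of point processes with known independent noise. \emph{Stat. Comput.} 23, 297--309.

\bibitem[Bolthausen(1982)]{Bolthausen82}
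Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10, 1047--1050.

\bibitem[Coeurjolly and Morsli(2013)]{CM13}
Coeurjolly, J.-F. and Morsli, N. (2013). Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. \emph{Spat. Stat.} 4, 45--56.

\bibitem[Collins et al.(2026)]{Collins26}
Collins, K.M., Schliep, E.M., Gelfand, A.E., Yack, T.M., Clark, C.W. and Schick, R.S. (2026). Analyzing spatial point processes degraded by displacement and imperfect detection. arXiv:2606.05374.

\bibitem[Cronie et al.(2021)]{CMB21}
Cronie, O., Moradi, M. and Biscio, C.A.N. (2021). Statistical learning and cross-validation for point processes. arXiv:2103.01356.

\bibitem[Cronie et al.(2024)]{CMB24}
Cronie, O., Moradi, M. and Biscio, C.A.N. (2024). A cross-validation-based statistical theory for point processes. \emph{Biometrika} 111, 625--641.

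\bibitem[Daley and Vere-Jones(2008)]{DVJ2}
Daley, D.J. and Vere-Jones, D. (2008). \emph{An Introduction to the Theory of Point Processes, Volume II}, 2nd edn. Springer.

\bibitem[Gassiat et al.(2022)]{GLL22}
Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.

\bibitem[Good and Toulmin(1956)]{GT56}
Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

\bibitem[Guttorp et al.(2023)]{Guttorp23}
Guttorp, P. et al. (2023). What you see is not what is there: mechanisms, models, and methods for point pattern deviations. arXiv:2310.02292.

\bibitem[Hastie and Fithian(2013)]{HF13}
Hastie, T. and Fithian, W. (2013). Inference from presence-only data; the ongoing controversy. \emph{Ecography} 36, 864--867.

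\bibitem[H\"ormander(1990)]{Hormander90}
H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd edn. Springer.

\bibitem[Jansson and Cronie(2024)]{JC24}
Jansson, J. and Cronie, O. (2024). Comparison of Point Process Learning and its special case Takacs-Fiksel estimation. arXiv:2405.19523.

\bibitem[Jensen and K\"unsch(1994)]{JK94}
Jensen, J.L. and K\"unsch, H.R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46, 475--486.

\bibitem[Kechris(1995)]{Kechris95}
Kechris, A.S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Lund and Rudemo(2000)]{LR00}
Lund, J. and Rudemo, M. (2000). Models for point processes observed with noise. \emph{Biometrika} 87, 235--249.

\bibitem[Reiers{\o}l(1950)]{Reiersol50}
Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

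\bibitem[Ruelle(1969)]{Ruelle69}
Ruelle, D. (1969). \emph{Statistical Mechanics: Rigorous Results}. Benjamin.

\bibitem[van Lieshout and Baddeley(1996)]{LB96}
van Lieshout, M.N.M. and Baddeley, A. (1996). A nonparametric measure of spatial interaction in point patterns. \emph{Stat. Neerl.} 50, 344--361.

\end{thebibliography}

\appendix

\section{Proofs}\label{s:proofs}

\subsection{Generating functionals}

Let $\T$ be the set of bounded measurable real functions with bounded support. Let $\pi=\sum_{n\geq0}\de x_1\cdots\de x_n/n!$, viewed as a measure on finite configurations, with unit mass at $\emptyset$. For configurations, ``a.e.'' refers to $\pi$. For a pairwise interaction process, write
\[
h^{\x}=\prod_{x\in\x}h(x),\qquad
\eta_{\x}(u)=\prod_{x\in\x}\eta(u-x),\qquad
w(\x)=\beta^{\#\x}\prod_{\{x,x'\}\subseteq\x}\eta(x-x'),
\]
where the last product is over pairs of distinct points. We abbreviate $\eta_u=\eta_{\{u\}}$ and $f_u=\eta_u-1$. For $h-1,g,\phi\in\T$, define
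\begin{align*}
G(h)&=\E\,h^X, & \Z(g)&=\int w(\x)g^{\x}\,\pi(\de\x),\\
B(\phi)&=\E(1+\phi)^Y, & B_u(\phi)&=\E[L(u)(1+\phi)^Y].
\end{align*}
The bounds on the product densities make these quantities, and all series below, absolutely convergent. They also make $G$ continuous under $L^1$ convergence of uniformly bounded functions $h-1$ supported in a fixed ball. By \eqref{e:campbell}, the law of $Y$ determines $B_u(\phi)$ for a.e.\ $u$. To \emph{compare terms} in an identity between such functionals is to equate homogeneous parts and polarise.

Expanding the product and applying the GNZ formula repeatedly gives
\begin{equation}\label{e:expand}
G(h+g)=\int g^{\x}w(\x)G(h\eta_{\x})\,\pi(\de\x).
\end{equation}
The same identity holds for $\Z$, with $h\in\T$. Taking $g=\1_A=1-h$ shows that $\P(X\cap A=\emptyset)\geq e^{-\lambda^*|A|}$. Hence $G(h)>0$ whenever $h\geq0$. Moreover,
\begin{equation}\label{e:factor}
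G(h+g)=\Z(g)G(h)\qquad\text{if $h=0$ within distance $r$ of }\supp g .
\end{equation}

Suppose that the errors are bounded, and put $K\phi(x)=\int\phi(x+a)\,\kappa(\de a)$. Note that $\int t\,K\phi=\int(t*\kappa)\phi$. Conditioning on $X$ gives $B(\phi)=e^{\nu\int\phi}G(1+qK\phi)$. For $\chi\in\T$, let
\[
\phi_\chi=(\chi-\1_{b(0,M)})/q,
\]
where $M$ is large compared with $r$, $\supp\kappa$, $\supp\chi$ and the locations $u$ considered. Then $1+qK\phi_\chi=K\chi+K\1_{b(0,M)^c}$, and \eqref{e:factor} yields
\begin{align}
B(\phi_\chi)&=B(\phi_0)\,e^{(\nu/q)\int\chi}\,\Z(K\chi),\label{e:B}\\
B_u(\phi_\chi)&=B(\phi_0)\,e^{(\nu/q)\int\chi}\Big(\nu\Z(K\chi)+q\beta\int\Z(\eta_{u-a}K\chi)\,\kappa(\de a)\Big),\label{e:Bu}
\end{align}
with $B(\phi_0)>0$. The phase of $X$ enters only through this constant.

We shall use the Titchmarsh--Lions theorem \citep[Theorem 4.3.3]{Hormander90}. It states that if $\mu_1,\mu_2$ are non-zero compactly supported complex measures, then $\mu_1*\mu_2\neq0$ and
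\begin{equation}\label{e:TL}
\conv\supp(\mu_1*\mu_2)=\conv\supp\mu_1+\conv\supp\mu_2 .
\end{equation}
The reflection of $\kappa$ in the origin is denoted by $\check\kappa$.

\subsection{Proof of Theorem \ref{thm:flat}}

\begin{proof}
By \eqref{e:campbell}, it suffices to show that $(L(u)-c_0)\,\E[h(u;Y)\mid X]=0$ when $s=s_0$. If $X$ has no point in $u-\supp\kappa+H$, then $L(u)=c_0$.

Otherwise, let $x$ be such a point. If $x$ is retained, it lands in $u+H+\Delta\subseteq b(u,R)$. Its retention indicator $\varepsilon$ therefore enters $h(u;Y)$ only through the factor $s_0^{\varepsilon}$. Given $X$, this factor is independent of the others, and its mean is $1-q+qs_0=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

For a compact convex set $C$, possibly empty, let $C^-=\{z:z+H\subseteq C\}$. This set is compact and convex, and it lies in $C$ because $H=-H$. For any non-zero $v\in H$, passing from $C$ to $C^-$ reduces the width in direction $v$ by at least $2\|v\|$. Repeating the operation therefore reaches $\emptyset$ after finitely many steps.

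The next lemma says that points placed outside $C$ can probe everything outside $C^-$.

\begin{lemma}\label{l:probe}
Let $\eta$ be soft, and let $m$ be a finite signed measure on finite configurations. Suppose that
\[
\int(\eta_{\vv})^{\x}\,m(\de\vv)=0\qquad\text{for a.e. }\x\subseteq C^c .
\]
Then the image of $m$ under $\vv\mapsto\vv\setminus C^-$ is zero.
\end{lemma}

\begin{proof}
Let $Q_1,Q_2,\ldots$ be the rational boxes of positive volume in $C^c$, and define
\[
\Phi(\vv)=\Big(|Q_j|^{-1}\int_{Q_j}\eta_{\vv}\Big)_{j\geq1}\in[0,1]^{\mathbb N}.
\]
By assumption, all mixed moments of the image of $m$ under $\Phi$ vanish. This image is therefore zero, by the Stone--Weierstrass theorem. Also $\Phi(\vv)=\Phi(\vv\setminus C^-)$. An injective Borel map between standard Borel spaces is an isomorphism onto its image \citep[Corollary 15.2]{Kechris95}. So it suffices to show that $\Phi$ is injective on configurations outside $C^-$.

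Let $\vv\neq\vv'$ be two such configurations, and let $E$ be their symmetric difference. Since $E+H\not\subseteq C$, there is a non-empty open set of directions $e$ for which
\[
\max_{z\in E}e\cdot z+\max_{v\in H}e\cdot v>\max_{x\in C}e\cdot x,
\]
where a maximum over the empty set is $-\infty$. Choose such an $e$ for which the first maximum is attained at a unique point $z_1$, and let $v_1$ attain the second. A small neighbourhood of $z_1+v_1$ is disjoint from $C$, and from $z+H$ for every other $z\in E$. On this neighbourhood, $\eta_{\vv}/\eta_{\vv'}=\eta(\cdot-z_1)^{\pm1}$. This is not a.e.\ equal to one, because $v_1\in H$. Hence $\Phi(\vv)\neq\Phi(\vv')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that $(R,s)$ is flat with constant $c$ and that $s>s_0$. Then $\tau=1-q+qs>0$.

\emph{Step 1: a finite-volume identity.}
Let $k=K\1_{b(0,1)}$, which is non-negative and not a.e.\ zero. Let $A\supseteq b(0,R+1)$ be a closed ball so large that the compact convex set
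\[
C_0=\{x:x+\supp\kappa\subseteq A\}
\]
contains $\supp k$. Take $\chi\in\T$ with $\chi=\tau$ on $A$. Then $1+\phi_\chi=s$ on $A$, so flatness gives $B_u(\phi_\chi)=cB(\phi_\chi)$ for a.e.\ $u\in b(0,1)$. Here the unbounded function $g$ is handled by truncation. Insert \eqref{e:B} and \eqref{e:Bu}, and integrate over $u$, to obtain
\[
q\beta\int k(v)\Z(\eta_vK\chi)\,\de v=(c-\nu)\,|b(0,1)|\,\Z(K\chi).
\]
Since $K\chi=\tau$ on $\supp k$, this can be written as
\begin{equation}\label{e:Psi}
\int\Psi(\x)w(\x)(K\chi)^{\x}\,\pi(\de\x)=0,\qquad\Psi(\x)=\sum_{x\in\x}k(x)-\alpha,
\end{equation}
where $\alpha=\tau(c-\nu)|b(0,1)|/q$.

\emph{Step 2: removing the displacement.}
We first note the following fact. Suppose that $t\in\T$ vanishes on $C_0$, and that $\int t\,K\chi=0$ for all $\chi\in\T$ vanishing on $A$. Then $t=0$. Indeed, $t*\kappa$ is supported in $A$, so \eqref{e:TL} forces $\supp t\subseteq C_0$.

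Put $h_0=\tau K\1_A$ and
\[
T(\x)=\int\Psi(\x\cup\vv)w(\x\cup\vv)h_0^{\vv}\,\pi(\de\vv).
\]
Comparing terms in \eqref{e:Psi} gives $T(\emptyset)=0$ and
\begin{equation}\label{e:Tn}
\int T(\{x_1,\ldots,x_n\})\prod_{i=1}^nK\chi_i(x_i)\,\de x_1\cdots\de x_n=0
\end{equation}
for all $\chi_i\in\T$ vanishing on $A$. Each $K\chi_i$ vanishes on $C_0$, so the integral may be restricted to $(C_0^c)^n$.

We show by induction on $n$ that $T=0$ a.e.\ on $(C_0^c)^n$. Let $b(0,\rho)$ contain the supports of $h_0$ and $k$. If some $\|x_i\|$ exceeds $\rho+nr$, then there is an annulus of width greater than $r$, outside $b(0,\rho)$, which contains no point of $\x$ and has at least one point beyond it. Let $\x'$ and $\x''$ be the parts of $\x$ inside and beyond this annulus. Then $T(\x)=T(\x')w(\x'')$, which vanishes a.e.\ by the induction hypothesis. So the restriction of $T$ to $(C_0^c)^n$ is bounded and has bounded support. We can therefore apply the fact above to \eqref{e:Tn}, one variable at a time, replacing each $K\chi_i$ by an arbitrary bounded function. This completes the induction.

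It follows that $\int\Psi(\x)w(\x)h^{\x}\,\pi(\de\x)=\int T(\x)(h-h_0)^{\x}\,\pi(\de\x)=0$ for every $h\in\T$ with $h=\tau$ on $C_0$. Expanding around $h=\tau\1_{C_0}$ shows that $C=C_0$ has the property
\begin{equation}\label{e:PC}
T_C(\x):=\int_{\vv\subseteq C}\Psi(\x\cup\vv)w(\x\cup\vv)\tau^{\#\vv}\,\pi(\de\vv)=0\qquad\text{for a.e. }\x\subseteq C^c .
\end{equation}

\emph{Step 3: unique continuation.}
Let a compact convex set $C$ satisfy \eqref{e:PC}. Then $k=0$ a.e.\ off $C$. Otherwise $\Psi(\x)>0$ on a set of configurations $\x\subseteq C^c$ of positive measure, and for these $T_C(\x)>0$, since $w>0$, $\tau>0$ and $k\geq0$.

We claim that $C^-$ also satisfies \eqref{e:PC}. For $\x_0\subseteq C^c$, define a finite signed measure on configurations in $C$ by
\[
m(\de\vv)=\Psi(\vv)w(\x_0\cup\vv)\tau^{\#\vv}\,\pi(\de\vv).
\]
For a.e.\ $\x_0,\x\subseteq C^c$ we have
\[
0=T_C(\x_0\cup\x)=\frac{w(\x_0\cup\x)}{w(\x_0)}\int(\eta_{\vv})^{\x}\,m(\de\vv).
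\]
By Fubini's theorem, Lemma \ref{l:probe} applies for a.e.\ $\x_0$. The image of $m$ under $\vv\mapsto\vv\setminus C^-$ has $\pi$-density $\tau^{\#\x_1}T_{C^-}(\x_0\cup\x_1)$ at $\x_1\subseteq C\setminus C^-$. This density vanishes a.e., which proves the claim.

After finitely many steps, $C=\emptyset$ satisfies \eqref{e:PC}. Then $k=0$ a.e., a contradiction. The formula for $1-1/q$ now follows from Theorem \ref{thm:flat}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}

In this subsection, $Y$ and $Y'$ have the same law, primes refer to the second model, and $r$ bounds both ranges. We first show that $q$ determines everything else.

\begin{lemma}\label{l:rest}
Let $X,X'$ be pairwise interaction processes with $f,f'\neq0$, and let the errors be bounded and centred. If $q=q'$, then all parameters agree.
\end{lemma}

\begin{proof}
By \eqref{e:B}, for small $\chi$,
\begin{equation}\label{e:logs}
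\frac{\nu}{q}\int\chi+\log\Z(K\chi)=\frac{\nu'}{q}\int\chi+\log\Z'(K'\chi).
\end{equation}
The first three derivatives of $\log\Z$ at zero have kernels $\beta$, $\beta^2f_{12}$ and $\beta^3\varphi$, where $f_{ij}=f(x_i-x_j)$ and
\[
\varphi(x_1,x_2,x_3)=f_{12}f_{13}+f_{12}f_{23}+f_{13}f_{23}+f_{12}f_{13}f_{23}.
\]
For $\chi_2,\chi_3\in\T$, define $t\in\T$ by
\[
t(v)=\beta^3\iint\varphi(v,x_2,x_3)K\chi_2(x_2)K\chi_3(x_3)\,\de x_2\,\de x_3,
\]
and define $t'$ likewise. The third-order terms of \eqref{e:logs} give $t*\kappa=t'*\kappa'$. With $\widehat\mu(\zeta)=\int e^{\zeta\cdot v}\mu(\de v)$, this reads
\begin{equation}\label{e:laplace}
\widehat t\;\widehat\kappa=\widehat{t'}\;\widehat{\kappa'}\qquad\text{on }\mathbb C^d .
\end{equation}

Fix $\zeta\in\mathbb C^d$, and let $g_\zeta(x)=\int e^{\zeta\cdot v}\varphi(v,0,x)\,\de v$, which has compact support. Off $H$, this function equals $(e^{\zeta\cdot}f)*f$. By \eqref{e:TL}, the support of that convolution has convex hull $2\conv H$. Hence $g_\zeta$ does not vanish a.e.\ off $H$. By translation invariance of $\varphi$,
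\begin{equation}\label{e:that}
\widehat t(\zeta)=\beta^3\int\big((e^{\zeta\cdot}K\chi_2)*g_\zeta*\kappa\big)\,\chi_3 .
\end{equation}
For $\chi_2\neq0$ the convolution here is non-zero, so $\chi_3$ can be chosen with $\widehat t(\zeta)\neq0$. By \eqref{e:laplace}, $\widehat\kappa/\widehat{\kappa'}$ is then holomorphic near $\zeta$. By symmetry, so is its reciprocal.

Consequently, for each $e\in\R^d$, the functions $z\mapsto\widehat\kappa(ze)$ and $z\mapsto\widehat{\kappa'}(ze)$ have the same zeros, with multiplicities. Both are entire of exponential type, with value one and derivative zero at the origin. By Hadamard's factorisation theorem they coincide, so $\kappa=\kappa'$.

The second-order terms of \eqref{e:logs} now give $(\beta^2f-\beta'^2f')*\kappa*\check\kappa=0$. Thus $f'=\gamma^2f$ with $\gamma=\beta/\beta'$, and $H'=H$. By \eqref{e:laplace} and \eqref{e:that} at $\zeta=0$, we also have $\beta^3g_0=\beta'^3g_0'$. Off $H$ this says $\gamma^3f*f=\gamma^4f*f$, so $\gamma=1$. Hence $\beta=\beta'$ and $\eta=\eta'$. The first-order terms then give $\nu=\nu'$.
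\end{proof}

Lemma \ref{l:probe} is not available for hard cores, because the probing points cannot be placed close together. We use tightly packed configurations instead.

\begin{lemma}\label{l:cover}
Let $\|x-x'\|>\sigma$ and $\|x-x'\|\neq2\sigma$, and let $O$ be a bounded open set containing $x$ and $x'$. There is an admissible $\y\subseteq O$ containing $x$ and $x'$ such that $\dist(v,\y)<\sigma$ for all $v\in O$.
\end{lemma}

\begin{proof}
Call a configuration \emph{generic} if no affinely independent subset has circumradius $\sigma$. The pair $\{x,x'\}$ is generic. Adding a point preserves genericity for a.e.\ choice of that point, since each new squared circumradius is a non-constant rational function of it.

As long as the open set $\{v\in O:\dist(v,\y)>\sigma\}$ is non-empty, add one of its points to $\y$, keeping $\y$ generic. This terminates, with $\dist(\cdot,\y)\leq\sigma$ on $O$. If equality held at $v\in O$, then $v$ would be a local maximum of the distance, and would therefore lie in the convex hull of its nearest points in $\y$. By Carath\'eodory's theorem, it would be the circumcentre of an affinely independent subset with circumradius $\sigma$. This contradicts genericity.
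\end{proof}

\begin{lemma}\label{l:hard}
Let $d\geq2$ and $\kappa=\kappa'=\delta_0$. If $X,X'$ are pairwise interaction processes and $X$ has a hard core, then $q\geq q'$.
\end{lemma}

\begin{proof}
Suppose that $\tau=1-q/q'>0$. Let $\Lambda$ be a ball which contains, with a margin greater than $r$, all configurations used below. Put
\[
h_\Lambda=\tau\1_\Lambda+\1_{\Lambda^c},\qquad\Xi(\y)=G(h_\Lambda\eta_{\y})/G(h_\Lambda).
\]
The function $\Xi$ is positive. It is continuous in the points of $\y$, because translation is continuous in $L^1$. Evaluating $B((\chi-\1_\Lambda)/q')$ in both models, by \eqref{e:expand} and \eqref{e:B}, gives
\begin{equation}\label{e:hard}
\Z'(\chi)=e^{a\int\chi}\int(q\chi/q')^{\y}w(\y)\Xi(\y)\,\pi(\de\y),\qquad a=(\nu-\nu')/q'.
\end{equation}

\emph{Step 1: $a=0$.}
Let $t=a/\beta'$. The first-order terms give $(q/q')\beta\,\Xi(\{u\})=\beta'(1-t)$, so $t<1$. If $\chi$ is supported in a ball of diameter less than $\sigma$, then only $\#\y\leq1$ contributes to \eqref{e:hard}. For a.e.\ $x_1,\ldots,x_n$ in that ball we therefore have
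\[
\prod_{i<j}\eta'(x_i-x_j)=t^n+nt^{n-1}(1-t).
\]
The cases $n=2$ and $n=3$ give $t^3(2-t)^3=t^2(3-2t)$, that is, $t^2(t-1)^3(t-3)=0$. Hence $t=0$.

Comparing terms in \eqref{e:hard} now gives, for a.e.\ admissible $\y$,
\begin{equation}\label{e:Xi}
\Xi(\y)=\gamma^{\#\y}\prod_{\{y,y'\}\subseteq\y}\vartheta(y-y'),\qquad\gamma=\frac{q'\beta'}{q\beta},\quad\vartheta=\frac{\eta'}{\eta}.
\end{equation}
By the case $\#\y=2$, the function $\vartheta$ has a positive continuous version on $\{\|x\|>\sigma\}$, equal to one for $\|x\|>r$. With this version, \eqref{e:Xi} holds for all admissible $\y$.

\emph{Step 2: $\vartheta=1$.}
Let $x'=0$, and let $\sigma<\|x\|\leq3r$ with $\|x\|\neq2\sigma$. By Lemma \ref{l:cover}, there is an admissible $\y$ containing $x$ and $x'$ whose open $\sigma$-balls cover the compact set $F=b(x,r+1)\cup b(x',r+1)$. Both properties survive small movements of $x$ and $x'$. Such movements leave $\eta_{\y}$ unchanged, since it vanishes on $F$ and does not involve $x$ or $x'$ off $F$. So they leave $\Xi(\y)$ unchanged.

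By \eqref{e:Xi}, $\log\vartheta(x-x')$ is then locally the sum of a function of $x$ and a function of $x'$. Its small second differences vanish, so by continuity $\log\vartheta$ is locally affine. The sets $\{\|x\|>2\sigma\}$ and $\{\sigma<\|x\|<2\sigma\}$ are connected because $d\geq2$, so $\log\vartheta$ is affine on each. It is zero on the first, since it vanishes far away. By continuity it vanishes on the sphere $\|x\|=2\sigma$, and so it is zero on the second set too.

\emph{Step 3: a small cavity.}
Let $0<\varepsilon<\sigma/4$ and $\rho=\sigma+\varepsilon$. Choose a maximal admissible subset of the sphere $\|v\|=\rho$, and extend it to a maximal admissible subset $\y$ of the shell $\rho\leq\|v\|\leq r+\sigma$. Every point of this shell is within distance $\sigma$ of $\y$. Every $v$ on the sphere is within distance $\sigma$ of some $y\in\y$ on the sphere, and then, for $0\leq\theta\leq1$,
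\[
\|\theta v-y\|^2=(1-\theta)^2\rho^2+\theta\|v-y\|^2\leq(1-\theta)^2\rho^2+\theta\sigma^2 .
\]
The right-hand side is at most $\sigma^2$ when $\theta\rho\geq\rho-\sigma^2/\rho$, and in particular when $\theta\rho\geq2\varepsilon$. Thus $\eta_{\y}$ vanishes on $\{2\varepsilon\leq\|v\|\leq r+\sigma\}$, while it is positive on $\{\|v\|<\varepsilon\}$.

The configuration $\y\cup\{0\}$ is admissible, and $\eta_{\y\cup\{0\}}=\eta_{\y}\1_{b(0,r+\sigma)^c}$. An admissible configuration has at most one point in $b(0,2\varepsilon)$. By \eqref{e:Xi}, Step 2 and \eqref{e:factor},
\[
\frac1\gamma=\frac{\Xi(\y)}{\Xi(\y\cup\{0\})}=1+\tau\beta\int_{b(0,2\varepsilon)}\eta_{\y}\;\in\;\big(1,\,1+\lambda^*|b(0,2\varepsilon)|\big].
\]
This cannot hold for all small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
In case (i), Theorem \ref{thm:rigid} gives $q=q'$, and Lemma \ref{l:rest} gives the rest.

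In case (ii), let the error variances be $\varsigma^2\geq\varsigma'^2$. Displacement leaves the law of the clutter unchanged, and it acts on product densities by convolution. Gaussian convolution is injective on bounded functions. We may therefore cancel a Gaussian displacement of variance $\varsigma'^2$ from both models, and assume that $\varsigma'=0$.

Suppose that $\varsigma>0$. Computed in the first model, $u\mapsto B_u(\phi)$ is a constant plus the Gaussian convolution of a bounded function, so it is real analytic. Take $\phi=(\chi-\1_{b(0,M)})/q'$ and compute it in the second model, by \eqref{e:Bu}. It follows that the continuous function $u\mapsto\Z'(\eta'_u\chi)$ is real analytic on a large ball. It equals $\Z'(\chi)$ when $\dist(u,\supp\chi)>r$, and hence on the whole ball. The first-order terms in $\chi$ give $f'=0$, a contradiction.

So $\kappa=\kappa'$, and after the cancellation there is no displacement. Suppose that $q\neq q'$, say $q<q'$. If $X$ has a hard core, this contradicts Lemma \ref{l:hard}. If $X$ is soft, it contradicts Theorem \ref{thm:rigid}, since $(R,1-1/q')$ is flat for large $R$ by Theorem \ref{thm:flat}. Hence $q=q'$, and Lemma \ref{l:rest} completes the proof.
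\end{proof}

\subsection{Proof of Theorem \ref{thm:inhom}}

\begin{proof}
Formulas \eqref{e:expand} and \eqref{e:factor} remain valid when $\beta^{\#\x}$ is replaced by $\beta^{\x}$ in $w$. We also have
\[
B(\phi)=G(1+q\phi),\qquad B_u(\phi)=q(u)\beta(u)\,G((1+q\phi)\eta_u).
\]
Let a primed model give the same law. The function $\tau=1-q/q'$ is locally bounded but may change sign.

Fix a ball $U$, and let $\Lambda$ be a ball containing $U$ with a margin greater than both ranges. Put $h_\Lambda=\tau\1_\Lambda+\1_{\Lambda^c}$. Comparing terms in $B((\chi-\1_\Lambda)/q')$ gives, for a.e.\ $\y\subseteq U$,
\[
\frac{(q')^{\y}w'(\y)}{q^{\y}w(\y)}=\frac{G(h_\Lambda\eta_{\y})}{\P(X'\cap\Lambda=\emptyset)}\leq\frac{G(|h_\Lambda|)}{\P(X'\cap\Lambda=\emptyset)} .
\]
Exchanging the two models gives a similar bound for the reciprocal. The logarithm of the left-hand side is therefore bounded, uniformly in $\#\y$. It equals
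\[
\sum_ia_1(y_i)+\sum_{i<j}a_2(y_i-y_j),\qquad a_1=\log\frac{q'\beta'}{q\beta},\quad a_2=\log\frac{\eta'}{\eta}.
\]
The cases $\#\y=1,2$ show that these summands are bounded. Averaging over $n$ independent points with any probability density $\psi$ on $U$ shows that
\[
n\int a_1\psi+\binom n2\iint a_2(x-y)\psi(x)\psi(y)\,\de x\,\de y
\]
is bounded in $n$. So both integrals vanish. Since $\psi$ and $U$ are arbitrary, polarisation gives $q\beta=q'\beta'$ and $\eta=\eta'$ a.e.

Equality of $B_u(\phi)$ in the two models, together with continuity in $u$, now gives
\[
G((1+q\phi)\eta_u)=G'((1+q'\phi)\eta_u)=B(\phi\eta_u+f_u/q')=G((1+q\phi)\eta_u-\tau f_u)
\]
for every $u$. Take $\phi=\phi_\chi$ and apply \eqref{e:factor} to get $\Z(\chi\eta_u)=\Z(\chi\eta_u-\tau f_u)$ for all $\chi\in\T$. Since $\eta>0$, comparing terms shows that $\Z(-\tau f_u\eta_{\x})=1$ for a.e.\ $\x$.

Apply Lemma \ref{l:probe} with $C=\emptyset$ and
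\[
m(\de\vv)=\1\{\vv\neq\emptyset\}\,w(\vv)(-\tau f_u)^{\vv}\,\pi(\de\vv).
\]
It gives $m=0$. Looking at one-point configurations, we find that $\tau f_u=0$ a.e. As $u$ is arbitrary and $f\neq0$, we conclude that $\tau=0$ a.e. Thus $q=q'$ and $\beta=\beta'$ a.e.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}
\emph{Step 1: the limiting loss.}
Let $N(s),D(s)\in\ell^2$ have coordinates
\[
N_j(s)=2^{-j}\E[h_{s,j}(0;Y)L(0)],\qquad D_j(s)=2^{-j}\E\,h_{s,j}(0;Y).
\]
The coordinates of $N_n$ and $D_n$ are power series in $s$. Their coefficients converge in $L^1$ to those of $N$ and $D$, by \eqref{e:campbell} and the ergodic theorem \citep[Section 12.2]{DVJ2}. The exponential moments of the counts and the weights $2^{-j}$ control the tails. Hence $N_n\to N$ and $D_n\to D$ in probability, uniformly on compact sets of $s$, and the same holds for their derivatives.

Put $A=b(0,R)$. For $s\in[s_0,0]$, the function $1+q(s-1)K\1_A$ is non-negative, so $2D_1(s)=B((s-1)\1_A)>0$. Therefore $\Loss_n$ converges uniformly, near $[s_0,0]$, to the continuous function $\Loss(s)=\min_c\|N(s)-cD(s)\|$.

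The events $\{Y\cap U_j\subseteq A\}$ are closed under intersection and generate the $\sigma$-algebra of $Y\setminus A$. So if $N(s)=cD(s)$, then the finite signed measure
\[
\E\big[s^{\#(Y\cap A)}(L(0)-c)\,\1\{Y\setminus A\in\cdot\}\big]
\]
is zero. By stationarity and \eqref{e:campbell}, $(R,s)$ is then flat. In case (i), Theorem \ref{thm:rigid} excludes this for $s>s_0$.

In case (ii), put $\tau=1-q+qs>0$ and take $\chi=\tau\1_A+\chi_1$, with $\chi_1$ vanishing on $A$. Flatness, \eqref{e:B} and \eqref{e:Bu} would give $q\beta\Z(\chi_1)=(c-\nu)\Z(\chi)$. Comparing terms, we would have $q\beta=(c-\nu)\Z(\tau\1_A\eta_{\x})$ for a.e.\ admissible $\x\subseteq A^c$. But $\Z(\tau\1_A\eta_x)<\Z(\tau\1_A)$ when $\sigma<\|x\|<2\sigma$, so this is impossible. In both cases, $\Loss>0$ on $(s_0,0]$.

\emph{Step 2: a central limit theorem at $s_0$.}
We follow the method of \citet{Bolthausen82} and \citet{JK94}. Let $h$ be a finite linear combination of the $h_{s_0,j}$. It depends only on the points within some distance $\rho\geq R$ of $u$. Regard $\I=\I^h_{c_0}(\cdot\,;Y)$ as a stationary signed random measure; its total variation on a unit cube has all moments.

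Write $W=W_n^-$. The variable $\I(W\setminus b(u,2\rho))$ is a function of $Y\setminus b(u,R)$. By Theorem \ref{thm:flat},
\begin{equation}\label{e:orth}
\E\int_WF\big(\I(W\setminus b(u,2\rho))\big)\,\I(\de u)=0
\end{equation}
for bounded $F$, and by truncation also for $F(x)=x$. Put
\[
S=\frac{\I(W)}{|W|^{1/2}},\qquad S_u=\frac{\I(W\cap b(u,2\rho))}{|W|^{1/2}},\qquad V=\frac1{|W|^{1/2}}\int_WS_u\,\I(\de u).
\]
Then \eqref{e:orth} and a partition into unit cubes give $\E S^2=\E V\leq C(1+\rho)^d$. For $h=h_{s_0,j}$, the constant $C$ does not depend on $j$. The ergodic theorem, applied to the signed measure $\I(b(u,2\rho))\I(\de u)$, shows that $V$ converges in $L^1$ to a constant $v\geq0$.

Let $\psi_n(t)=\E e^{itS}$. By \eqref{e:orth} and a Taylor expansion,
\[
\psi_n'(t)=\frac{i}{|W|^{1/2}}\,\E\int_We^{itS}(1-e^{-itS_u})\,\I(\de u)=-t\,\E[e^{itS}V]+O(t^2|W|^{-1/2}).
\]
Thus $\psi_n'(t)+tv\psi_n(t)\to0$ locally uniformly, and $\psi_n(t)\to e^{-vt^2/2}$. The Cram\'er--Wold device and the bound $\sum_j4^{-j}(1+R+j)^d<\infty$ now show that
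\[
\xi_n=|W_n|^{1/2}\big(N_n(s_0)-c_0D_n(s_0)\big)
\]
converges in law to a centred Gaussian element of $\ell^2$.

In particular, $\Loss_n(s_0)=O_{\P}(|W_n|^{-1/2})$, so $\widetilde s_n\geq s_0$ with probability tending to one. By Step 1, $\widetilde s_n\to s_0$ in probability. Hence $\widehat s_n\to s_0$ and $\widehat q_n\to q$.

\emph{Step 3: the zero is simple if $R<R_2$.}
Let $J:\R^2\to\ell^2$ be the derivative of $(s,c)\mapsto N(s)-cD(s)$ at $(s_0,c_0)$. Suppose that $J$ is not injective. Since $D(s_0)\neq0$, there is then a constant $c_1$ with
\[
\partial_s(N-c_0D)(s_0)=c_1D(s_0).
\]
As in Step 1, this extends to an identity between signed measures on the configurations outside $A$. Take $\chi=\tau\1_A+\chi_1$, with $\tau=1-q+qs$ and with $\chi_1\in\T$ small and vanishing on $A$. By Theorem \ref{thm:flat}, $B_0(\phi_\chi)=c_0B(\phi_\chi)$ at $\tau=0$. So the $\tau$-derivative at zero of
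\[
\frac{B_0(\phi_\chi)}{B(\phi_\chi)}=\nu+q\beta\int\frac{\Z(\eta_{-a}K\chi)}{\Z(K\chi)}\,\kappa(\de a)
\]
equals $c_1/q$, whatever $\chi_1$ is. The mixed second derivative of this ratio at $\chi=0$, in the directions $\1_A$ and $\chi_1$, must therefore vanish.

The second derivative of $g\mapsto\Z(\eta_ug)/\Z(g)$ at zero has kernel
\[
\beta^2\big[f_u(x_1)f_u(x_2)+f(x_1-x_2)\big(\eta_u(x_1)\eta_u(x_2)-1\big)\big].
\]
Let $u\in-\supp\kappa$. Since $R\geq R_1$, we have $K\1_A=1$ and $K\chi_1=0$ on the support of $f_u$. The mixed derivative therefore equals
\[
q\beta^3\int(f*f*\check\kappa*\kappa)\,\chi_1 .
\]
Because $f\leq0$, this convolution is non-negative with support $H+H+\Delta$. That set is not contained in $A$ when $R<R_2$, so the integral is non-zero for some $\chi_1$. This contradiction shows that $J$ is injective.

\emph{Step 4: linearisation.}
Let $s_n\to s_0$ in probability, and let $c_n$ attain the minimum in $\Loss_n(s_n)$. By Step 1, $c_n\to c_0$ and
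\[
N_n(s_n)-c_nD_n(s_n)=|W_n|^{-1/2}\xi_n+(J+o_{\P}(1))(s_n-s_0,\,c_n-c_0).
\]
Since $J$ is injective, it follows that
\[
|s_n-s_0|+|c_n-c_0|=O_{\P}\big(\Loss_n(s_n)+|W_n|^{-1/2}\big).
\]
Taking $s_n=\widetilde s_n$ gives $\widetilde s_n-s_0=O_{\P}(|W_n|^{-1/4})$. So, with probability tending to one, $s_0$ lies in the interval over which $\widehat s_n$ minimises, and $\Loss_n(\widehat s_n)\leq\Loss_n(s_0)$. Taking $s_n=\widehat s_n$ then gives $\widehat s_n-s_0=O_{\P}(|W_n|^{-1/2})$, so $\widehat s_n$ is an interior minimiser with probability tending to one. With $\widehat c_n$ the corresponding constant, the normal equations yield
\[
|W_n|^{1/2}(\widehat s_n-s_0,\,\widehat c_n-c_0)=-(J^*J)^{-1}J^*\xi_n+o_{\P}(1).
\]
The result follows from Step 2 and the delta method.
\end{proof}

\end{document}
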